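# Adaptive estimation of linear functionals in Hilbert scales from a minimal number of observations

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62L05, 65J20.

*Key words and phrases.* Adaptive estimation, Hilbert scales, inverse problems, linear functionals, sequential design, information complexity.

**Abstract.** We determine how many scalar observations of an indirect white noise model are needed to estimate a linear functional adaptively, in mean square, over balls of a Hilbert scale whose smoothness ranges over an interval. The operator is adapted to the scale, and the observed linear forms may be chosen freely. The functional is singular, with dyadic components of exact power order; point evaluation is an example. Let $\varepsilon$ be the noise level and $\Lambda=\ln\varepsilon^{-1}$. With a design fixed in advance, the usual adaptive rate requires order $\Lambda$ observations. With a sequential design it is attained from $(1+\delta)\log_2\Lambda$ observations for every $\delta>0$, whereas $(1-\delta)\log_2\Lambda$ observations do not give the minimax rate within any power of $\Lambda$. We also find the order of the necessary number of observations for every number of stages and every permitted loss factor between $\Lambda$ and $\varepsilon^{-1/3}$. Under bounded noise, deterministic sequential designs give no such saving.

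## 1 Introduction

This paper concerns the amount of data needed for adaptive estimation of a linear functional. Let $X$ be a real separable Hilbert space and $A$ a bounded injective linear operator on $X$. An *observation* of the unknown $x\in X$ with the *probe* $\phi\in X$ is the number
$$y_\varepsilon(\phi)=\langle Ax,\phi\rangle+\varepsilon\xi(\phi), \tag{1}$$
where $\xi$ is a centered Gaussian process with $\mathbb E\,\xi(\phi)\xi(\psi)=\langle\phi,\psi\rangle$. The quantity of interest is $\ell_f(x)=\langle f,x\rangle$. An estimate $\hat\ell$ is judged on a set $W$ by the risk
$$\mathcal R[\hat\ell;W]=\sup_{x\in W}\mathbb E|\hat\ell-\ell_f(x)|^2 .$$

When all observations (1) are available, adaptation to an unknown $W$ is well understood. Lepskii (1990) and Brown and Low (1996) showed that for point evaluation it costs a power of $\Lambda=\ln\varepsilon^{-1}$. Goldenshluger and Pereverzev (2000, 2003) constructed estimates with this accuracy for inverse problems in Hilbert scales. For sharp constants and general collections of sets see Klemelä and Tsybakov (2001), Cai and Low (2005), and Laurent, Ludeña and Prieur (2008).

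In their section on discretization, Goldenshluger and Pereverzev (2000) let the statistician choose both the probes and their number, and raise the issue of how many observations to take. If $W$ is a known ball, one observation is enough, because a linear estimate is itself a value of (1). Their adaptive rule compares order $\Lambda$ linear estimates and thus uses order $\Lambda$ observations. Its discretized version inspects a number of coefficients that is polynomial in $\varepsilon^{-1}$. Later work on discretization and early stopping, such as Mathé and Pereverzev (2006) and Blanchard, Hoffmann and Reiß (2018), deals with recovery of the whole solution from an initial segment of coefficients. We know of no rate-adaptive estimate of a singular functional from $o(\Lambda)$ observations, and of no lower bound on the number of arbitrary probes.

Our goal is to find this number. We assume that $A$ is adapted to a Hilbert scale, that the smoothness of $x$ ranges over a nondegenerate interval, and that $f$ is singular with dyadic components of exact power order. The upper bounds need only an upper estimate of these components. The results, collected in Theorem 6.1, are as follows.

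- With a design fixed in advance, even a random one, order $\Lambda$ observations are necessary and sufficient for the rate of Goldenshluger and Pereverzev.
- With a sequential design, $(1+\delta)\log_2\Lambda$ observations give the same rate, with a constant depending on $\delta$. With $(1-\delta)\log_2\Lambda$ observations, the risk exceeds the minimax risk on some ball by a factor at least $\exp(c\Lambda^\delta/\ln\Lambda)$.
- Let a loss factor $K\in[\Lambda,\varepsilon^{-1/3}]$ relative to the minimax risk be allowed, and put $Z=\Lambda/\ln K$. The least number of observations in $r\le\ln Z$ stages is of order $rZ^{1/r}$. Further stages do not change the order $\ln Z$.

The sequential estimate can be made deterministic by taking its random numbers from the noise. For deterministic methods under bounded noise, in contrast, the sequential saving is impossible (Proposition 6.1).

The upper bounds rest on a search over resolution levels with randomly weighted probes. A single search is not enough. It must notice components at the adaptive detection threshold, yet an overshoot of $m$ levels may have only a probability exponentially small in $m$. We run a sensitive search and then a conservative one, in such a way that their costs add up to that of one bisection. For the lower bound we hide a component behind nested Gaussian masks at lower frequencies, and show that $n$ arbitrary real observations cannot uncover all of $n+1$ possible positions.

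Several ingredients come from other areas. Randomly weighted sums and adaptive localization are standard in sparse recovery (Indyk, Price and Woodruff (2011)). Search with erroneous answers goes back at least to Rivest et al. (1980). The closest lower bounds known to us are those of Price and Woodruff (2013) for sparse recovery, and the round elimination bounds of Assadi, Chakrabarty and Khanna (2021) and Chakrabarti and Stoeckl (2021) for finding a nonzero coordinate by deterministic noiseless linear queries. They have similar trade-offs between rounds and queries, but do not cover our problem. Here the designs are randomized, no coordinate has to be identified, and the obstacle is the presence of large low-frequency components.

The paper is arranged as follows. Section 2 contains the assumptions. Section 3 reduces estimation to the choice of a short list of cut-off levels, and Section 4 constructs the designs. Lower bounds are proved in Section 5 and compared with the upper bounds in Section 6.

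## 2 Formulation and assumptions

Let $L\ge I$ be an unbounded self-adjoint operator in $X$, and let $\{X_\mu\}$ be the Hilbert scale with norms $\|x\|_\mu=\|L^\mu x\|$. Denote by $E_j$, $j\ge1$, the spectral projector of $L$ for the interval $[2^{j-1},2^j)$.

**Assumption 1** *For some $a\ge0$ and $d,D>0$ one has $d\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a}$ for all $x\in X$.*

**Assumption 2** *The representer $f$ belongs to some space of the scale, and for some $\nu<a$ either*

*(i) $\|E_jf\|\le F2^{-\nu j}$ for all $j$, or*

*(ii) condition (i) holds and, with some $F_0>0$, $\|E_jf\|\ge F_02^{-\nu j}$ for all large $j$.*

Every $f\in X_\nu$ with $\nu<a$ satisfies (i). Condition (ii) is used for the lower bounds only.

**Example 1** Let $X=L_2(\mathbb R)$ and $L=(1-d^2/dt^2)^{1/2}$. Assumption 1 holds for the identity, with $a=0$, and for convolution with a kernel whose Fourier transform has modulus of order $(1+\omega^2)^{-a/2}$. The functional $x^{(m)}(t_0)$ satisfies Assumption 2(ii) with $\nu=-m-1/2$.

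Put $W_\mu(M)=\{x:\|x\|_\mu\le M\}$. We adapt to the collection
$$\mathcal W=\{W_\mu(M):\ \mu_1\le\mu\le\mu_2,\ M_1\le M\le M_2\},$$
where $\max\{0,-\nu\}<\mu_1<\mu_2$ and $0<M_1\le M_2$. Write
$$b=a-\nu,\qquad \gamma=a+\mu,\qquad \gamma_i=a+\mu_i,$$
so that $0<b<\gamma_1\le\gamma\le\gamma_2$. For $W=W_\mu(M)$ define
$$R_\varepsilon(W)=\varepsilon^2(M/\varepsilon)^{2b/\gamma},\qquad \bar R_\varepsilon(W)=\Lambda^{1-b/\gamma}R_\varepsilon(W).$$
Under Assumptions 1 and 2(ii), $R_\varepsilon$ is the order of the minimax risk (cf. Donoho and Low (1992)). The quantity $\bar R_\varepsilon$ is the adaptive rate of Goldenshluger and Pereverzev (2000). We measure an estimate by
$$K[\hat\ell]=\sup_{W\in\mathcal W}\frac{\mathcal R[\hat\ell;W]}{R_\varepsilon(W)},\qquad 
\bar K[\hat\ell]=\sup_{W\in\mathcal W}\frac{\mathcal R[\hat\ell;W]}{\bar R_\varepsilon(W)} .$$
Note that $K[\hat\ell]\le\Lambda^{1-b/\gamma_2}\bar K[\hat\ell]$.

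An *$r$-stage design* makes prescribed numbers $n_1,\dots,n_r\ge1$ of observations in successive stages. The probes of a stage are measurable functions of the earlier observations and of a random element $U$ independent of the noise. The estimate is a measurable function of $U$ and all the observations. A design is *fixed* if $r=1$, and *sequential* if all $n_t=1$. Zero probes are allowed, so a design may in effect stop early.

All observations refer to the same noise. A probe in the span of the preceding ones returns the corresponding linear combination of their values. A unit probe orthogonal to them carries a new independent standard normal error. In particular, nothing is gained by repeating a probe.

Below, $c,C,C_1,\dots$ are positive constants depending only on $a,\nu,d,D,F,F_0$ and $\mathcal W$, unless more is indicated. All statements are for sufficiently small $\varepsilon$. Intervals such as $(l,u]$ consist of integers.

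## 3 Estimation from a list of cut-off levels

In this section and the next, Assumptions 1 and 2(i) hold, and $x\in W=W_\mu(M)\in\mathcal W$ is fixed.

For $g\in X_a$ we have $|\langle g,x\rangle|\le d^{-1}\|g\|_a\|Ax\|$. Hence there is a linear map $g\mapsto\psi(g)$ with $\langle Ax,\psi(g)\rangle=\langle g,x\rangle$ and $\|\psi(g)\|\le d^{-1}\|g\|_a$. Put
$$\psi_j=(d/F)2^{-bj}\psi(E_jf).$$
The elements $E_jf$ are orthogonal in $X_a$ and $\|E_jf\|_a\le F2^{bj}$. Therefore $\|\sum c_j\psi_j\|^2\le\sum c_j^2$ for all finite sequences $(c_j)$. It follows that
$$Y_j:=\varepsilon^{-1}y_\varepsilon(\psi_j)=\theta_j+\xi_j,$$
where $(\xi_j)$ is centered Gaussian with covariance at most the identity, and
$$\ell_f(x)=(F/d)\,\varepsilon S,\qquad S=\sum_{j\ge1}2^{bj}\theta_j .$$
Any finite linear combination of the $Y_j$ costs one observation.

Let $N=2^p$ be the least power of two exceeding $(1+2/b)\Lambda$, and let $\lambda^2=(8b+4)N$. Define the real number $k$ by $\lambda2^{\gamma k}=d2^\mu M/\varepsilon$, and put $\varrho=\lambda2^{bk}$. Then $0\le k\le N$. Since $\|E_jx\|\le2^{-\mu(j-1)}M$,
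$$|\theta_j|\le\lambda2^{\gamma(k-j)},\qquad \varepsilon^2\varrho^2\asymp\bar R_\varepsilon(W). \tag{2}$$
Thus we need to estimate $S$ with root mean square error of order $\varrho$, without knowing $k$. Set
$$\beta(m)=\sum_{j>m}2^{bj}|\theta_j|,\qquad \mathcal E(m)=\lambda2^{bm}+\beta(m),\qquad \Omega_0=\Big\{\max_{j\le N}|\xi_j|\le\lambda\Big\}.$$
By (2), $\sum_{j>k}2^{bj}|\theta_j|\le C\varrho$.

Given a nonempty, possibly random, list $\mathcal L\subset[0,N]$, we observe $S_m=\sum_{j\le m}2^{bj}Y_j$ for $m\in\mathcal L$. Let $\rho_m=\lambda\sum_{j\le m}2^{bj}$. Start from the value $0$ and run through $\mathcal L$ in increasing order, each time replacing the current value by the nearest point of the real interval $[S_m-\rho_m,S_m+\rho_m]$. Call the result $\hat S$, and put $\hat\ell=(F/d)\varepsilon\hat S$. This is a form of Lepskii's method, close to the rule of Goldenshluger and Nemirovski (1997).

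**Lemma 3.1** *One has $\mathbb E|\hat S-S|^2\le C\,\mathbb E\big[\mathbf 1_{\Omega_0}\min_{m\in\mathcal L}\mathcal E(m)^2\big]+C$.*

**Proof** On $\Omega_0$ the interval at level $m$ contains the point $\sum_{j\le m}2^{bj}\theta_j$, which is within $\beta(m)$ of $S$. So the error after step $m$ is at most $2\rho_m+\beta(m)$. A later step $m'$ moves the current value toward a point within $\beta(m')\le\beta(m)$ of $S$, without passing that point. The bound is therefore preserved.

Outside $\Omega_0$, put $\xi^*=\max_{j\le N}|\xi_j|$. The value $\hat S$ lies in the last interval, and $\beta(0)\le C/\varepsilon\le C2^{bN}$. Hence $|\hat S-S|\le C2^{bN}\xi^*$. The contribution of this event is at most $C4^{bN}Ne^{-\lambda^2/4}\le C$. □

The list will be found by tests. A *test* of a window $J\subset(0,N]$ with threshold $\tau$ observes $\sum_{j\in J}g_jY_j$, where the weights $g_j$ are new independent variables, uniform on the real interval $[-1,1]$. The test is *positive* if this sum exceeds $\tau$ in absolute value, and *negative* otherwise. It is a *false alarm* if $|\sum_{j\in J}g_j\xi_j|>\tau/2$.

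A *search* is a sequence of at most $N^2$ successively chosen tests. It returns integers $0\le l\le u\le N$ such that

- **(P1)** either $l=0$, or some window $(l,i]$ has had a positive test;
- **(P2)** every $j\in(u,N]$ belongs to the windows of two negative tests.

**Lemma 3.2** *Suppose that, on every run of a search, the thresholds of the tests containing any one index add up to at most $\Gamma$. Let $\mathcal G$ be a $\sigma$-field that contains $\xi_1,\dots,\xi_N$ and is independent of the weights of this search. The rules of the search may be $\mathcal G$-measurable. Then on $\Omega_0$*
$$\mathbb E[\beta(u)^2\mid\mathcal G]\le C(1+\Gamma/\lambda)^2\varrho^2 .$$

**Proof** Condition on $\mathcal G$. Given the past and all weights except $g_j$, a test containing $j$ is negative with probability at most $\tau/|Y_j|$. Summing over the tests, the probability of at least one negative test containing $j$ is at most $\Gamma/|Y_j|$. The same bound holds for a second one, conditionally on the run up to the first. By (P2),
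$$\mathbb P(j>u\mid\mathcal G)\le(\Gamma/|Y_j|)^2 .$$
On $\Omega_0$ we have $|\theta_j|\le|Y_j|+\lambda$, so the conditional $L_2$-norm of $\theta_j\mathbf 1\{j>u\}$ is at most $\Gamma+\lambda$. Use this for $j\le k$, use (2) for $j>k$, and apply Minkowski's inequality. □

Put $C_1=2/(2^b-1)$ and $w(\tau)=b^{-1}\max\{0,\log_2(C_1\lambda/\tau)\}$.

**Lemma 3.3** *(a) If a test of $(l,i]$ with threshold $\tau$ is positive and is not a false alarm, then $l\le k+w(\tau)$.*

*(b) The probability that a search has a false alarm among its tests with threshold $\tau$ and window length at most $m$ does not exceed $2N^4\exp(-\tau^2/(8m))$.*

*(c) Let $l\le k+w$, let $u$ be a multiple of an integer $h\ge1$, and let $\mathcal L$ contain all multiples of $h$ in $[l-w,u]\cap[0,N]$. Then $\min_{\mathcal L}\mathcal E\le C2^{bh}\varrho+\beta(u)$.*

**Proof** (a) By (2), $\tau/2<\sum_{j>l}|\theta_j|\le\lambda2^{\gamma(k-l)}/(2^b-1)$, and $\gamma>b$.

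(b) Generate $N^2$ weight vectors in advance. Fix one of them and a window of length at most $m$. Given the weights, $\sum_{j\in J}g_j\xi_j$ is centered Gaussian with variance at most $m$. Take a union bound over the weight vectors and the at most $N^2$ windows.

(c) Let $m^*$ be the least multiple of $h$ with $m^*\ge k$. If $u\le m^*$, use the level $u$. Otherwise $m^*\in\mathcal L$ and $\beta(m^*)\le C\varrho$. □

Call a search *conservative* if all its thresholds equal $2\lambda N$ and each index is tested at most $N$ times. Such a search has no false alarms on $\Omega_0$, and $w(2\lambda N)=0$. Hence, on $\Omega_0$, its output $(l',u')$ satisfies
$$l'\le k,\qquad \mathbb E[\beta(u')^2\mid\mathcal G]\le CN^4\varrho^2. \tag{3}$$

## 4 Adaptive designs

Our searches start from $(l,u]=(0,N]$ and shrink this interval by two operations.

A *splitting step* divides the current interval into at most $B$ windows, as equal as possible, and tests each window twice. It passes to the last window with a positive test, or to the first window if there is none. This preserves (P1) and (P2).

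A *bisection step* does nothing if $u-l=1$. Otherwise it tests the right half of the interval once. It passes to that half if the test is positive, and to the left half if not. Fix an integer $s$. An *epoch* consists of $s$ bisection steps, which turn $(l,u]$ into $(\tilde l,\tilde u]$, followed by a *check*: one test of the discarded part $(\tilde u,u]$, if this is nonempty. If the check is positive, we continue from $(\tilde u,u]$ instead of $(\tilde l,\tilde u]$, and omit the checks in all later epochs.

Epochs preserve (P1). They also preserve (P2). Indeed, an index discarded before any positive check has had a negative bisection test and a negative check. An index discarded after a positive check had a negative test in the epoch of that check, and has another when it is discarded. At most one epoch is wasted, so $t$ epochs reduce an interval of length $m$ to length at most
$$\lceil m2^{-s(t-1)}\rceil. \tag{4}$$

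**Theorem 4.1** *Let Assumptions 1 and 2(i) hold, and let $\delta>0$. There is a sequential design with at most $(1+\delta)\log_2\Lambda$ observations, and an estimate based on it, such that $\bar K[\hat\ell]\le C(\delta)$. Neither depends on $\mathcal W$.*

**Proof** Fix $s\ge3$ and a large number $\varkappa\ge1$ depending on $s$ and $b$. Put
$$q=\lceil p/s\rceil,\qquad \tau_t=\varkappa\lambda2^{-t},\qquad \Delta_t=2^{(s-2)t}.$$

*The design.* The first search begins with a splitting step into $q$ windows with threshold $\tau_0$; we call this epoch $0$. It then performs epochs $t=1,\dots,q+1$, using the threshold $\tau_t$ in epoch $t$. At the end of each of these epochs it tests the current interval twice. If both tests are negative, it sets $u=l$ and stops. Properties (P1) and (P2) are preserved. Let $\hat t$ be the last epoch performed and $(l,u)$ the output. By (4), $u-l\le1$.

The second search is conservative and starts afresh from $(0,N]$. It performs $t'$ epochs, where $t'$ is the least positive integer with $N2^{-s(t'-1)}\le\Delta_{\hat t}$. Its output satisfies $u'-l'\le\Delta_{\hat t}$.

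Put $w=w(\tau_{q+1})$. The list $\mathcal L$ consists of $u'$ and all integers in $[l-w,u]\cap[0,N]$.

*The number of observations.* Since $\hat t\le p/s+2$,
$$\hat t+t'\le 2+\max\{\hat t,\ p/s+2\hat t/s\}\le p/s+2p/s^2+4 .$$
Epoch $0$ uses $2q$ observations, and every other epoch at most $s+3$. The list uses at most $w+3\le q/b+C$. The total is at most
$$\big(1+(9+b^{-1})/s\big)p+C(s).$$
As $p=\log_2\Lambda+O(1)$, this is below $(1+\delta)\log_2\Lambda$ when $s$ is large enough.

*False alarms.* By (4), the windows in epoch $t$ of the first search have length at most $m_t=1+C(s)Np^{-1}2^{-st}$. For $t\le q+1$ we have $2^{st}\le4^sN$ and $N4^{-t}\ge N^{1-2/s}/16\ge p$. Therefore
$$\tau_t^2/m_t\ge c(s)\varkappa^2\min\{N4^{-t},\,p\Delta_t\}\ge c'(s)\varkappa^2(p+\Delta_t).$$
Let $\mathcal A_t$ be the event that the first search has a false alarm in epoch $t-1$ or $t$. By Lemma 3.3(b), we can choose $\varkappa$ so that
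$$\mathbb P(\mathcal A_t)\le N^{-5}4^{-b\Delta_t},\qquad 1\le t\le q+1. \tag{5}$$

The final $l$ is either $0$ or the left end of a window with a positive test in epoch $\hat t-1$ or $\hat t$. For $\hat t=1$ this is clear. For $\hat t\ge2$, the interval at the end of epoch $\hat t-1$ had a positive test, and afterwards $l$ moved only to left ends of positive windows. By Lemma 3.3(a), $l\le k+w$ outside $\mathcal A_{\hat t}$.

*The risk.* By Lemma 3.3(c) with $h=1$,
$$\min_{\mathcal L}\mathcal E\le C\varrho+\beta(u)+\mathbf 1_{\mathcal A_{\hat t}}\,\mathcal E(u').$$
For the first search we may take $\Gamma=(s+3)\sum_t\tau_t\le C(s)\lambda$. Lemma 3.2 then gives $\mathbb E[\mathbf 1_{\Omega_0}\beta(u)^2]\le C(s)\varrho^2$.

Let $\mathcal G$ be generated by the noise and the weights of the first search. By (3), on $\Omega_0$ we have $u'\le k+\Delta_{\hat t}$ and
$$\mathbb E[\mathcal E(u')^2\mid\mathcal G]\le C(4^{b\Delta_{\hat t}}+N^4)\varrho^2 .$$
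Both $\hat t$ and the events $\mathcal A_t$ are $\mathcal G$-measurable. So (5) yields
$$\mathbb E\big[\mathbf 1_{\Omega_0\cap\mathcal A_{\hat t}}\mathcal E(u')^2\big]\le C\varrho^2\sum_{t\le q+1}\mathbb P(\mathcal A_t)(4^{b\Delta_t}+N^4)\le C\varrho^2 .$$
Lemma 3.1 and (2) complete the proof. □

The later the first search stops, the more reliable its answer is, and the less work is left for the second. This is why two searches cost no more than one, to leading order.

**Remark 4.1** External randomization can be dispensed with. Take a unit probe $\phi_0$ orthogonal to $\psi_1,\dots,\psi_N$. The fractional part of $y_\varepsilon(\phi_0)/\varepsilon$ is independent of $Y_1,\dots,Y_N$. For every $x$ its density is at most $1+(2\pi)^{-1/2}<2$. Generate all weights from this variable as if it were uniform. This costs one more observation and at most doubles the risk. So Theorem 4.1 holds with a deterministic sequential rule.

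We now limit the number of stages.

**Theorem 4.2** *Let Assumptions 1 and 2(i) hold. Let $h\le N/2$ be a power of two, and let $1\le r\le p$. There is an $r$-stage design with at most $Cr(N/h)^{1/r}$ observations, and an estimate based on it, such that $\bar K[\hat\ell]\le2^{Ch}$.*

**Proof** Put $B=\lceil(N/h)^{1/r}\rceil\ge2$. All windows will be unions of the cells $(ih,(i+1)h]$. In stages $1,\dots,r-1$ run a conservative search, with one splitting step into at most $B$ windows per stage. Its final interval has at most $B$ cells. Let $\mathcal L'$ be the set of multiples of $h$ in $[l',u']$, to be used in stage $r$. By (3) and Lemma 3.3(c), on $\Omega_0$,
$$\mathbb E\big[\min_{\mathcal L'}\mathcal E^2\mid\mathcal G\big]\le C(4^{bh}+N^4)\varrho^2. \tag{6}$$
If $h>p$, then $N^4\le16^h$, and Lemma 3.1 gives the result.

Let $h\le p$. Run a second search of the same kind in parallel, with $B+p$ windows in the first stage and threshold $\tau_t=8\lambda2^{-t/4}$ in stage $t$. Denote its output by $(l,u)$. Its windows in stage $t$ have length at most $m_t=p+2N/(p2^t)$. Since $t\le p$,
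$$\tau_t^2/m_t\ge64\min\{2\sqrt N/p,\ p\}=64p .$$
By Lemma 3.3(b), this search has a false alarm with probability at most $N^{-4}$. Also $\Gamma\le C\lambda$ and $w:=w(\tau_r)\le Cr$.

Add to $\mathcal L'$ the multiples of $h$ in $[l-w,u]\cap[0,N]$. If there is no false alarm, apply Lemmas 3.3(a), 3.3(c) and 3.2. Otherwise apply (6), with the weights of the second search included in $\mathcal G$. We obtain
$$\mathbb E\big[\mathbf 1_{\Omega_0}\min_{\mathcal L}\mathcal E^2\big]\le C4^{bh}\varrho^2 .$$
The number of observations is at most $C(rB+p)$, and $rB\ge\ln(N/h)\ge p/2$. □

## 5 Lower bounds

In this section Assumptions 1 and 2(ii) hold. Fix $\gamma_1<\gamma'<\gamma''<\gamma_2$, and let $\mathcal I$ be the set of integers between $(\log_2\varepsilon^{-1})/\gamma''$ and $(\log_2\varepsilon^{-1})/\gamma'$. Then $|\mathcal I|\asymp\Lambda$. For $\theta\in\mathbb R^{\mathcal I}$ put
$$x(\theta)=\frac{\varepsilon}{D}\sum_{j\in\mathcal I}\theta_j2^{a(j-1)}\frac{E_jf}{\|E_jf\|}.$$
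By the two assumptions,
$$Ax(\theta)=\varepsilon T\theta,\quad \|T\|\le1,\qquad \ell_f(x(\theta))=\varepsilon\sum_{j\in\mathcal I}f_j\theta_j,\quad f_j\asymp2^{bj},$$
where $T:\mathbb R^{\mathcal I}\to X$ is linear.

**Lemma 5.1** *There is $c_*>0$ with the following property. For every $j^*\in\mathcal I$ and $1\le H\le\varepsilon^{-c_*}$, some $W=W_\mu(M_1)\in\mathcal W$ contains all $x(\theta)$ with*
$$|\theta_j|\le H2^{b(j^*-j)/2}\quad(j\le j^*),\qquad \theta_j=0\quad(j>j^*),$$
*and satisfies $R_\varepsilon(W)\le C\varepsilon^24^{bj^*}H^{2b/\gamma}$.*

**Proof** For such $\theta$ we have $\|x(\theta)\|_\mu\le C_2\varepsilon H2^{\gamma j^*}$, uniformly in $\mu\in[\mu_1,\mu_2]$. Choose $\gamma$ so that the right-hand side equals $M_1$. Then
$$(1-c_*)\gamma'-o(1)\le\gamma\le\gamma''+o(1),$$
so $\gamma\in[\gamma_1,\gamma_2]$ if $c_*$ is small. Finally, $R_\varepsilon(W)=\varepsilon^24^{bj^*}(C_2H)^{2b/\gamma}$. □

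Given stage sizes $n_1,\dots,n_r$ and a number $H\ge16$, we build a tree of priors. Put $B_t=n_t+1$ and $\Pi_t=B_1\cdots B_t$. Starting from $H_r=H$ and $m_r=1$, define backwards
$$H_{t-1}=(HH_t)^{B_t},\qquad \zeta_t=\lceil4b^{-1}\log_2(16H_t)\rceil,\qquad m_{t-1}=B_t(m_t+\zeta_t).$$
Write $H_t=H^{\eta_t}$. Then $\Pi_{t-1}\eta_{t-1}=\Pi_t\eta_t+\Pi_t$, and hence $\Pi_t\eta_t\le3\Pi_r$. Consequently
$$m_0=\Pi_r+\sum_{t=1}^r\Pi_t\zeta_t\le Cr\Pi_r\ln H. \tag{7}$$

Suppose that $m_0\le|\mathcal I|$. Each node $v$ of depth $t$ carries an interval $J_v\subset\mathcal I$ of length $m_t$. It also carries numbers $\sigma_v(j)\ge0$, $j\in\mathcal I$, which vanish on $J_v$ and to the right of it. At the root, $\sigma_v=0$.

A node $v$ of depth $t-1<r$ has children $v_1,\dots,v_{B_t}$. Their intervals are placed in $J_v$ from left to right, with gaps of length $\zeta_t$. We set
$$\sigma_{v_i}=H_t(16H_t)^q\ \text{ on }J_{v_{i-q}},\quad 1\le q<i,$$
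and $\sigma_{v_i}=\sigma_v$ elsewhere. Since $H_t(16H_t)^q\le2^{bq\zeta_t/2}$, a leaf $v$ with $J_v=\{j^*\}$ satisfies
$$\sigma_v(j)\le2^{b(j^*-j)/2},\qquad j<j^*. \tag{8}$$

Let $\pi_v$ be the prior under which the $\theta_j$ are independent $N(0,\sigma_v(j)^2)$. For $\phi\in X$ put
$$Q_v(\phi)^2=\|\phi\|^2+\sum_{j\in\mathcal I}\sigma_v(j)^2(T^*\phi)_j^2,\qquad |\phi|_v^2=\sum_{j\in J_v}(T^*\phi)_j^2 .$$
Thus $Q_v(\phi)^2$ is the variance of $y_\varepsilon(\phi)/\varepsilon$ under $\pi_v$, and $|\phi|_v\le\|\phi\|$. We say that a node $v$ of depth $t$ is *hidden* from a subspace $V\subset X$ if
$$H_t|\phi|_v\le Q_v(\phi)\quad\text{for all }\phi\in V .$$

**Lemma 5.2** *Let a node $v$ of depth $t-1$ be hidden from $V$, and let $V'\supset V$ with $\dim(V'/V)\le n_t$. Then some child of $v$ is hidden from $V'$.*

**Proof** Suppose not, and write $B=B_t$. For each $i\le B$ there is $\phi^i\in V'$ with $|\phi^i|_{v_i}=1$ and $Q_{v_i}(\phi^i)<H_t$. It follows that, for $q\ge1$,
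$$Q_v(\phi^i)<H_t,\qquad |\phi^{i-q}|_{v_i}<H_t,\qquad |\phi^{i+q}|_{v_i}<(16H_t)^{-q}.$$
Since $B>n_t$, some combination $\phi=\sum c_i\phi^i$ with coefficients not all zero lies in $V$. Choose $i$ to maximize $|c_i|(4H_t)^{-i}$, and normalize so that $c_i=1$. Then $|c_{i+q}|\le(4H_t)^q$ for $q$ of either sign. Hence
$$|\phi|_v\ge|\phi|_{v_i}\ge1-\sum_{q\ge1}H_t(4H_t)^{-q}-\sum_{q\ge1}4^{-q}\ge\frac13 .$$
On the other hand,
$$Q_v(\phi)\le2H_t(4H_t)^{B-1}<\tfrac13(HH_t)^B=\tfrac13H_{t-1}.$$
This contradicts the assumption on $v$. □

**Theorem 5.1** *Let Assumptions 1 and 2(ii) hold, and let $K\ge\Lambda$. If an estimate based on an $r$-stage design with sizes $n_1,\dots,n_r$ satisfies $K[\hat\ell]\le K$, then*
$$r\prod_{t=1}^r(n_t+1)\ge c\,\frac{\Lambda}{\ln K}. \tag{9}$$

**Proof** Put $H=K^{C_3}$, where $C_3=2/(1-b/\gamma_1)>2$. Suppose that (9) fails with a sufficiently small $c$. Then $H\le\varepsilon^{-c_*}$, and $m_0\le|\mathcal I|$ by (7). Moreover $n:=\sum n_t\le\Pi_r\le\Lambda$.

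By orthogonalizing, and adding directions if necessary, we may assume that the probes $\phi_1,\dots,\phi_n$ are orthonormal. Let $V_t$ be the span of the probes of the first $t$ stages, with $V_0=\{0\}$. The space $V_t$ is determined by $U$ and the observations of the first $t-1$ stages. Let $\mathbb P_v$ be the law of the experiment when $\theta\sim\pi_v$.

Given $U$ and $\theta$, the observations of the first $t$ stages, divided by $\varepsilon$, have the density
$$\prod_i\varphi(y_i-\langle T\theta,\phi_i\rangle).$$
Here $\varphi$ is the standard normal density, and the $\phi_i$ are functions of $(U,y)$. Integrate over $\theta$ with $(U,y)$ fixed. The density under $\mathbb P_v$ is then given at each point $y$ by the centered Gaussian formula, whose covariance is the Gram matrix of these $\phi_i$ with respect to $Q_v$.

For $v$ of depth $t$, let $G_v$ be the event that $v$ is hidden from $V_t$. For the root this is the sure event. Let $v$ have depth $t-1$. By Lemma 5.2, it has a child $v'$ with
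$$\mathbb P_v(G_v\cap G_{v'})\ge\mathbb P_v(G_v)/B_t .$$
On $J_v$ we have $\sigma_{v'}\le H_t(16H_t)^{B_t-1}\le H_{t-1}/H$. So on the event $G_v$,
$$Q_v^2\le Q_{v'}^2\le(1+H^{-2})Q_v^2\quad\text{on }V_{t-1}.$$
On $G_v$, the density of the first $t-1$ stages under $\mathbb P_{v'}$ is therefore at least $(1+H^{-2})^{-n/2}\ge1/2$ times their density under $\mathbb P_v$. The event $G_v\cap G_{v'}$ depends only on $U$ and these stages. Thus
$$\mathbb P_{v'}(G_{v'})\ge\mathbb P_v(G_v)/(2B_t).$$
Descending the tree, we find a leaf $v$, with $J_v=\{j^*\}$, such that
$$\mathbb P_v(G_v)\ge2^{-r}\Pi_r^{-1}\ge\Pi_r^{-2}\ge\Lambda^{-2}.$$

Let $\mathbb P_\pm$ correspond to the prior $\pi_v$ with $\theta_{j^*}=0$ replaced by $\theta_{j^*}=\pm H$. Denote the densities of all observations under $\mathbb P_v$ and $\mathbb P_\pm$ by $p_0$ and $p_\pm$. The three Gaussian formulas have the same covariance and opposite shifts, so
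$$p_+p_-=p_0^2\exp\Big(-\sup_{0\ne\phi\in V_r}\frac{H^2|\phi|_v^2}{Q_v(\phi)^2}\Big).$$
On $G_v$ the supremum is at most $1$, which gives $p_0\le\sqrt{e\,p_+p_-}\le p_++p_-$. With $z=\varepsilon f_{j^*}H$ we obtain
$$\Lambda^{-2}\le\mathbb P_v(|\hat\ell|>z/2)+\mathbb P_+(|\hat\ell|\le z/2)+\mathbb P_-(|\hat\ell|\le z/2). \tag{10}$$

By (8), under each of the three priors the inequalities
$$|\theta_j|\le\Lambda2^{b(j^*-j)/2},\qquad j<j^*,$$
hold except with probability $2|\mathcal I|e^{-\Lambda^2/2}\le\Lambda^{-2}/12$. When they hold, $x(\theta)$ belongs to the ball $W$ of Lemma 5.1. Moreover, since $H\ge\Lambda^2$, the coordinates $j<j^*$ then contribute at most $C\varepsilon\Lambda2^{bj^*}\le z/4$ to $\ell_f(x(\theta))$.

One of the terms in (10) is at least $\Lambda^{-2}/3$. Hence for some $x\in W$ the error is at least $z/4$ with probability at least $\Lambda^{-2}/4$. By Lemma 5.1,
$$K\ge\frac{z^2}{64\Lambda^2R_\varepsilon(W)}\ge c'H^{2-2b/\gamma_1}\Lambda^{-2}\ge c'K^2 .$$
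This is impossible for small $\varepsilon$, because $K\ge\Lambda$. □

For fixed designs and the rate $\bar R_\varepsilon$, the bound (9) falls short by a factor $\ln\Lambda$. We recover this factor by a two-point argument of the kind used by Lepskii (1990) and Brown and Low (1996).

**Theorem 5.2** *Let Assumptions 1 and 2(ii) hold, and fix $K_0\ge1$. If an estimate based on a fixed, possibly random, design with $n$ observations satisfies $\bar K[\hat\ell]\le K_0$, then $n\ge c(K_0)\Lambda$.*

**Proof** Let $P$ be the orthogonal projector onto the span of the probes, and let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^{\mathcal I}$. Since $\sum_j\|PT\mathbf e_j\|^2\le n$, there is $j\in\mathcal I$ with $\mathbb E\|PT\mathbf e_j\|^2\le n/|\mathcal I|$.

Put $H=C_4\sqrt\Lambda$ with $C_4\ge1$, and let $x_1=x(H\mathbf e_j)$ and $z=\ell_f(x_1)$. By Lemma 5.1, $x_1$ lies in a ball $W$ with $\bar R_\varepsilon(W)\le CC_4^{2b/\gamma_1-2}z^2$. For a large $C_4=C_4(K_0)$, Chebyshev's inequality gives
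$$\mathbb P_{x_1}(|\hat\ell|>z/2)\ge1/2 .$$
Since $0\in W_{\mu_2}(M_1)$, it also gives
$$\mathbb P_0(|\hat\ell|>z/2)\le CK_0\,\varepsilon^{2b(1/\gamma''-1/\gamma_2)} .$$
The Kullback–Leibler divergence of $\mathbb P_{x_1}$ from $\mathbb P_0$ is therefore at least $c\Lambda$. But it equals
$$\tfrac12H^2\,\mathbb E\|PT\mathbf e_j\|^2\le C_4^2\Lambda n/(2|\mathcal I|),$$
and $|\mathcal I|\asymp\Lambda$. □

## 6 The minimal number of observations

**Theorem 6.1** *Let Assumptions 1 and 2(ii) hold.*

*(a) Let $0<\delta<1$. A sequential design with at most $(1+\delta)\log_2\Lambda$ observations achieves $\bar K[\hat\ell]\le C(\delta)$. Every estimate based on at most $(1-\delta)\log_2\Lambda$ observations has*
$$K[\hat\ell]\ge\exp(c\Lambda^\delta/\ln\Lambda).$$

*(b) For every sufficiently large constant $K_0$, the least size of a fixed design that achieves $\bar K[\hat\ell]\le K_0$ is of order $\Lambda$.*

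*(c) Let $\Lambda\le K\le\varepsilon^{-1/3}$, $Z=\Lambda/\ln K$ and $r_*=\min\{r,\lfloor\ln Z\rfloor\}$. The least number of observations in at most $r$ stages that achieves $K[\hat\ell]\le K$ is of order $r_*Z^{1/r_*}$, uniformly in $r$ and $K$.*

*(d) Fix $n$, and write the infimum of $K[\hat\ell]$ over estimates based on $n$ observations as $\varepsilon^{-\omega}$. For $\varepsilon$ small enough, depending on $n$,*
$$c/n\le\omega\le C/n\ \text{ for fixed designs},\qquad c\,2^{-n}/n\le\omega\le2^{-n+C\sqrt n}\ \text{ for sequential designs}.$$

**Proof** (a) The first claim is Theorem 4.1. Any design with $n$ observations can be regarded as sequential, so Theorem 5.1 gives
$$\ln\max\{K[\hat\ell],\Lambda\}\ge c\Lambda/(n2^n). \tag{11}$$
This implies the second claim.

(b) Combine Theorem 4.2, for $r=h=1$, with Theorem 5.2.

(c) Apply Theorem 4.2 with $r_*$ stages and a power of two $h\asymp\ln K$ chosen so that $2^{Ch}\le K^{b/\gamma_2}$. Then $K[\hat\ell]\le\Lambda^{1-b/\gamma_2}K^{b/\gamma_2}\le K$.

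Conversely, let a design with $s\le r$ stages and $n$ observations achieve $K[\hat\ell]\le K$. By (9) and the inequality of arithmetic and geometric means,
$$cZ\le\prod_{t\le s}4n_t\le(4n/s)^s .$$
So $n\ge c'sZ^{1/s}$. The function $sZ^{1/s}$ decreases for $s\le\ln Z$, and its minimum is $e\ln Z$. This gives the lower bound.

(d) The lower bounds follow from Theorem 5.1 with $r=1$ and from (11).

For a fixed design, take the list of all multiples of the power of two $h$ with $N/n\le h<2N/n$. Lemmas 3.1 and 3.3(c) give $K[\hat\ell]\le C\Lambda4^{bh}$.

For a sequential design, run a conservative search with $\lfloor(n-1)/(s+1)\rfloor$ epochs of length $s=\lceil\sqrt n\rceil$, and take $\mathcal L=\{u'\}$. By (4), $u'-l'\le\Delta:=1+N2^{-n+C\sqrt n}$. Then (3) and Lemma 3.1 give $K[\hat\ell]\le C\Lambda(4^{b\Delta}+N^4)$. □

Finally, we compare (1) with the bounded noise model. There one observes $\langle Ax+\varepsilon\eta,\phi\rangle$ with an unknown $\eta$ satisfying $\|\eta\|\le1$. The risk is the largest squared error over $x\in W$ and $\eta$, and $K[\hat\ell]$ is defined as before. We use the zero-information argument of optimal recovery (Traub, Wasilkowski and Woźniakowski (1988)).

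**Proposition 6.1** *Let Assumptions 1 and 2(ii) hold, and let $K\ge2$. In the bounded noise model, a deterministic sequential method with $n$ observations and $K[\hat\ell]\le K$ satisfies $n+1\ge c\Lambda/\ln K$.*

**Proof** Put $h=\lceil C_5\ln K\rceil$ with a large $C_5$, and $H=2^{bh/2}/2$. Suppose the claim fails with a small $c$. Then $H\le\varepsilon^{-c_*}$, and $\mathcal I$ contains an arithmetic progression of $n+1$ indices with step $h$.

Let $V$ be the span of the probes used when all answers are zero. There is a nonzero $\theta$, supported on the progression, with $T\theta\perp V$. Let $j^*$ maximize $|\theta_j|2^{bj/2}$, and normalize so that $\theta_{j^*}=H$. Write $\theta=\theta'+\theta''$, where $\theta'$ keeps the coordinates $j\le j^*$. Then $x(\theta')$ lies in the ball of Lemma 5.1, and
$$\|T\theta''\|^2\le H^2\sum_{i\ge1}2^{-bhi}\le1 .$$
Both pairs $(x,\eta)=\pm(x(\theta'),T\theta'')$ produce only zero answers. For one of them the error is therefore at least
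$$|\ell_f(x(\theta'))|\ge\varepsilon H2^{bj^*}\Big(c'-C\sum_{i\ge1}2^{-bhi/2}\Big)\ge\tfrac12c'\varepsilon H2^{bj^*}.$$
Thus $K[\hat\ell]\ge c''H^{2-2b/\gamma_1}>K$ when $C_5$ is large, a contradiction. □

For the loss factor $K=\Lambda$, a deterministic sequential method thus needs at least order $\Lambda/\ln\Lambda$ observations under bounded noise. Under white noise, by Remark 4.1, it needs only $(1+o(1))\log_2\Lambda$.

One case is not settled. For the rate $\bar R_\varepsilon$ itself and a fixed number $r\ge2$ of stages, Theorems 4.2 and 5.1 place the least number of observations between the orders $(\Lambda/\ln\Lambda)^{1/r}$ and $\Lambda^{1/r}$. We do not know its exact order.

## References

[1] Assadi, S., Chakrabarty, D., Khanna, S. (2021), Graph connectivity and single element recovery via linear and OR queries, *Proc. 29th European Symposium on Algorithms*.

[2] Blanchard, G., Hoffmann, M., Reiß, M. (2018), Early stopping for statistical inverse problems via truncated SVD estimation, *Electron. J. Statist.* **12**, 3204–3231.

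[3] Brown, L.D., Low, M.G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* **24**, 2524–2535.

[4] Cai, T.T., Low, M.G. (2005), On adaptive estimation of linear functionals, *Ann. Statist.* **33**, 2311–2343.

[5] Chakrabarti, A., Stoeckl, M. (2021), The element extraction problem and the cost of determinism and limited adaptivity in linear queries, arXiv:2107.05810.

[6] Donoho, D.L., Low, M.G. (1992), Renormalization exponents and optimal pointwise rates of convergence, *Ann. Statist.* **20**, 944–970.

[7] Goldenshluger, A., Nemirovski, A. (1997), On spatially adaptive estimation of nonparametric regression, *Math. Methods Statist.* **6**, 135–170.

[8] Goldenshluger, A., Pereverzev, S.V. (2000), Adaptive estimation of linear functionals in Hilbert scales from indirect white noise observations, *Probab. Theory Related Fields* **118**, 169–186.

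[9] Goldenshluger, A., Pereverzev, S.V. (2003), On adaptive inverse estimation of linear functionals in Hilbert scales, *Bernoulli* **9**, 783–807.

[10] Indyk, P., Price, E., Woodruff, D.P. (2011), On the power of adaptivity in sparse recovery, *Proc. 52nd IEEE Symposium on Foundations of Computer Science*; arXiv:1110.3850.

[11] Klemelä, J., Tsybakov, A.B. (2001), Sharp adaptive estimation of linear functionals, *Ann. Statist.* **29**, 1567–1600.

[12] Laurent, B., Ludeña, C., Prieur, C. (2008), Adaptive estimation of linear functionals by model selection, *Electron. J. Statist.* **2**, 993–1020.

[13] Lepskii, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35**, 454–466.

[14] Mathé, P., Pereverzev, S.V. (2006), Regularization of some linear ill-posed problems with discretized random noisy data, *Math. Comp.* **75**, 1913–1929.

[15] Price, E., Woodruff, D.P. (2013), Lower bounds for adaptive sparse recovery, *Proc. 24th ACM–SIAM Symposium on Discrete Algorithms*; arXiv:1205.3518.

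[16] Rivest, R.L., Meyer, A.R., Kleitman, D.J., Winklmann, K., Spencer, J. (1980), Coping with errors in binary search procedures, *J. Comput. System Sci.* **20**, 396–404.

[17] Traub, J.F., Wasilkowski, G.W., Woźniakowski, H. (1988), *Information-Based Complexity*, Academic Press, New York.
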